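# Utility Maximization or Oscillation: A Dichotomy for Smooth Backlog-based Scheduling in Networks of Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sessions that follow fixed paths through a network. Each server keeps one queue per session and divides its capacity according to the lengths of these queues. We assume that the dividing rule is symmetric, scale-invariant and smooth, serves exactly the nonempty queues, and gives a session strictly less when a competing queue grows. We determine which such rules behave well in every network.

If all servers maximize the same backlog-weighted sum of concave utilities, then linearly paced window flow control converges for all propagation delays, and the Markovian network is positive recurrent at every load below capacity. In every other case both properties fail. There is a network in which the flow control oscillates periodically. There is also a network that is transient under Poisson arrivals, although every load is below capacity and service times do not depend on the session. In particular, any two different rules of this kind can be combined into an unstable network.

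**Keywords:** scheduling, flow control, stability, utility maximization.

## I. Introduction

This paper asks which scheduling disciplines can be trusted to keep a network of queues from oscillating. In the theory that began with Kelly, Maulloo and Tan [2], flow control drives the injection rates $x_i$ toward the solution of
$$\max \sum_i \mathcal U_i(x_i)\quad\text{subject to}\quad \sum_{i\in S(l)}x_i\le\mu_l\ \text{ for all } l. \tag{1}$$
Here $\mu_l$ is the service rate of server $l$ and $S(l)$ is the set of sessions that use it. In that theory each server sees the injection rates themselves, so scheduling plays no role.

A real server sees traffic that earlier queues have reshaped. Andrews and Slivkins [1] showed that this alone can make TCP-like flow control oscillate, in a network of FIFO and two-priority servers that is never overloaded. They asked what happens under other disciplines, and how scheduling and flow control should be combined to prevent oscillations.

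For a concrete instance, let each server divide its capacity in proportion to the backlogs of its sessions. This rule is stable in every network [4]. We could instead use the squares of the backlogs, or average these two rules, or use one rule at some servers and the other at the rest. We will see that the first variant is always stable, and that the second and third are not.

Our main result settles all questions of this form for a broad class of disciplines. Utility maximization is normally used as a tool for proving stability. In our class it is also *necessary* for stability.

### A. The model: network dynamics

A network has finitely many servers and sessions. Each session has a simple path and a *label* from an arbitrary fixed set, such as a service class or a weight. Let $Q_{il}$ be the backlog of session $i$ at server $l$. Write $Q_l=(Q_{il})_{i\in S(l)}$ and $p_l=\sum_iQ_{il}$. A nonempty server serves session $i$ at rate $f_i(Q_l)$, where $f$ is given by its discipline.

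A *fluid trajectory* consists of backlogs $Q_{il}\ge0$ and bounded arrival and departure rates $a_{il},d_{il}\ge0$. The backlogs are Lipschitz, and almost everywhere
$$\dot Q_{il}=a_{il}-d_{il},\qquad \sum_i d_{il}\le\mu_l,\qquad d_{il}=f_i(Q_l)\ \text{ if } p_l>0. \tag{2}$$
The rate $a_{il}$ is the departure rate from the preceding server, or the injection rate, shifted by a fixed propagation delay. Note that $d_{il}=a_{il}$ almost everywhere on $\{p_l=0\}$. We consider two kinds of sources.

*Window flow control.* Session $i$ has a window $W_i>0$ and a pacing gain $\kappa_i>0$. It injects fluid at rate
$$x_i(t)=\kappa_i\,(W_i-w_i(t)), \tag{3}$$
where $w_i$ is the amount injected and not yet acknowledged. Acknowledgments return after a fixed delay, and $\tau_i\ge0$ denotes the round-trip propagation delay. We allow any initial state with $w_i(0)<W_i$. Then $x_i(t)>0$ at all times.

*Poisson sources.* Packets of session $i$ arrive as a Poisson process of rate $x_i>0$, and there are no propagation delays. The packet counts $X_{il}$ form an irreducible Markov chain, in which a session $i$ packet leaves server $l$ at rate $f_i(X_l)$. Thus all packets at a server have the same mean service requirement. The rates are *strictly feasible* if $\sum_{i\in S(l)}x_i<\mu_l$ for all $l$.

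### B. The model: scheduling disciplines

For every $n\ge1$, every list of $n$ labels and every service rate $\mu>0$, a *discipline* specifies a map
$$f:\mathbb R_+^n\setminus\{0\}\to\{d\in\mathbb R^n_+:\textstyle\sum_i d_i=\mu\}.$$
We require four axioms.

- **(A1)** *Symmetry.* Permuting the sessions, together with their labels and backlogs, permutes the rates.
- **(A2)** *Scale invariance.* $f(cQ)=f(Q)$ for all $c>0$.
- **(A3)** *Continuity.* $f$ is continuous in $(Q,\mu)$, and $f_i(Q)=0$ if and only if $Q_i=0$.
- **(A4)** *Competition.* Where all backlogs are positive, $f$ is smooth in $(Q,\mu)$ and $\partial f_i/\partial Q_j<0$ for $j\ne i$.

No functional form is assumed, and the maps for different $n$ need not be related.

Call a discipline *utility-based* if, for all positive $Q$,
$$f(Q)=\arg\max\Big\{\sum_i Q_i\,U_i(d_i):\ \sum_i d_i=\mu\Big\}. \tag{4}$$
Here $U_i$ is increasing, differentiable and strictly concave on $(0,\infty)$, and depends only on the label of $i$. For example, the *power rule* $f_i=\mu Q_i^\beta/\sum_jQ_j^\beta$ with $\beta>0$ is utility-based, with $U'(d)=d^{-1/\beta}$.

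### C. The main result and consequences

Let $\mathcal F$ be a nonempty set of disciplines. In a network *over* $\mathcal F$, each server uses some member of $\mathcal F$. Call $\mathcal F$ *consistent* if it has exactly one member and this member is utility-based.

**Theorem 1.** *Let $\mathcal F$ be a nonempty set of disciplines satisfying (A1)–(A4). If $\mathcal F$ is not consistent, then:*

*(a) some network over $\mathcal F$ with strictly feasible Poisson sources is transient;*

*(b) some acyclic network over $\mathcal F$, with window flow control (3) and no propagation delays, has a periodic trajectory whose injection rates are not constant.*

*If $\mathcal F$ is consistent, then in every network over $\mathcal F$:*

*(c) with strictly feasible Poisson sources, the Markov chain is positive recurrent;*

*(d) with window flow control (3) and any propagation delays, the injection rates of every trajectory converge to the solution of (1), where*
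$$\mathcal U_i'(x)=\big(W_i-(\tau_i+1/\kappa_i)\,x\big)\,U_i'(x),\qquad 0<x\le \frac{W_i}{\tau_i+1/\kappa_i}.$$

Say that $\mathcal F$ is *safe* if (c) holds. By the theorem, this is equivalent to convergence of window flow control in all networks over $\mathcal F$.

**Corollary 2.** *Among disciplines satisfying (A1)–(A4):*

*(i) no set containing two different disciplines is safe;*

*(ii) a discipline that ignores labels, and for which $f/\mu$ does not depend on $\mu$, is safe if and only if it is a power rule.*

*Proof.* Part (i) is immediate. For (ii), suppose the discipline is utility-based. With two sessions, (4) gives $U'(d_1)/U'(d_2)=Q_2/Q_1$. Changing $\mu$ shows that $U'(cx)/U'(cy)=U'(x)/U'(y)$ for all $c,x,y>0$. A decreasing solution of this equation is a multiple of a negative power. ∎

For instance, let most servers use proportional sharing, and let the others multiply the backlogs of one service class by $1.001$ before sharing. By (i), even this slight preference makes some network unstable.

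### D. Remarks

The main contribution is the necessity half of Theorem 1, and especially part (a). Earlier unstable networks were designed for particular disciplines: priorities [8], FIFO [9], Generalized Processor Sharing (GPS) [10] and MaxWeight [6]. The classical examples [8], [9] rely on very unequal service times. We have equal service times, no splitting or merging of sessions, and almost no information about the discipline. Its deviation from (4) may be arbitrarily small and confined to a narrow range of backlog ratios. In spirit the result resembles that of Gopalakrishnan, Marden and Wierman [14], who showed that a potential function is necessary for guaranteeing pure equilibria in cost-sharing games.

The sufficiency half adapts known ideas. Bramson [4] proved stability of proportional sharing using an entropy function. The rules (4) are the case $\alpha=1$ of Walton's $(\alpha,g)$ policies [5]. Walton proved their stability in single-hop networks, and fluid stability in multihop networks for the logarithmic utility. Our Lyapunov function has the same shape as those in [4], [5] and the one used for weighted MaxWeight in [6]. Massoulié and Roberts [3] identified the objectives optimized by the static regimes of fixed windows under several disciplines. Sources whose rate depends on the amount in flight appear in [7].

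Our chain of gadgets follows the style of [1], but the flow control in [1] reacts to congestion signals and differs from (3). Also, FIFO, strict priority and GPS do not satisfy our axioms. We therefore do not settle the all-FIFO conjecture or the GPS question of [1]. Schemes that consult the queues of other servers, such as Stolyar's [13], are also outside our class.

### E. Preliminaries

The letters $c$ and $C$ denote positive constants that may change from line to line, and $|\cdot|$ is the $\ell_1$ norm. We first describe the composition of a queue in equilibrium.

**Lemma 3.** *Fix a discipline, labels and positive rates $x_1,\dots,x_n$, and let $\mu=\sum_i x_i$. There is a unique probability vector $z$ with $f(z)=x$. It is positive and continuous in $x$.*

*For a probability vector $s$, put $\xi(s)=\max_i s_i/z_i-1$. If $\mu'$ is close to $\mu$ and $i$ attains this maximum, then*
$$|f(s;\mu')-x|\le C(\xi+|\mu'-\mu|),\qquad f_i(s;\mu')-x_i\ge c\,\xi-C|\mu'-\mu|. \tag{5}$$

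*Proof.* The continuous map $f/\mu$ sends each face of the simplex into itself, so it is onto. Any preimage $z$ of $x/\mu$ is positive by (A3).

Let $s\ne z$. Then $s/(1+\xi)\le z$, with equality in coordinate $i$ but not in all coordinates. So (A2)–(A4) give $f_i(s)>x_i$. This proves uniqueness, and continuity follows by compactness. Near $z$, the bounds (5) follow from (A4) and $|s-z|\le2\xi$. Away from $z$ they follow by compactness. ∎

We call $z$ the vector of *shares*. By (A1), sessions with equal labels and rates have equal shares.

We also use two standard facts about Poisson sources. In them, fluid trajectories have constant injection rates and no delays.

**Fact 4.** *(a) Fix a compact set $\mathcal N$ of states and $T,\eta>0$. For large $N$, if $X(0)\in N\mathcal N$, then with probability at least $1-C/N$ the path $X(Nt)/N$, $t\le T$, stays within $\eta$ of a fluid trajectory that starts in $\mathcal N$.*

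*(b) If every fluid trajectory is empty from time $C|Q(0)|$ on, then $X$ is positive recurrent.*

Part (b) is the fluid criterion of [8], [11]. For (a), each count of arrivals or departures differs from the integral of its rate by a martingale of variance $O(N)$. By Doob's inequality these martingales stay within $\eta'N$ of zero, except with probability $O(1/(\eta'^2N))$. As $\eta'\to0$ and $N\to\infty$, such paths have uniformly convergent subsequences, whose limits satisfy (2) by (A3). So some fixed $\eta'$ suffices.

### F. Organization of the paper

Section II outlines the unstable example. Sections III, IV and V build its amplifier, its basic gadget and the full network, which proves part (a). Section VI proves part (b), and Section VII proves parts (c) and (d).

## II. Overview of the Unstable Example

We run every server very close to capacity. The composition of each queue then stays close to its shares, and the discipline matters only through these shares.

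A nonempty server has constant total output. It therefore acts on small disturbances of its sessions as a projection, whose direction is the share vector. For a utility-based discipline, all these projections are orthogonal in one inner product. Otherwise we can find a product of them that expands some disturbance. We call the corresponding sequence of servers an *amplifier*.

An amplifier works only while all its servers hold fluid, whereas underloaded servers tend to empty. So it has to be filled before each use, by the very burst that it is to amplify. Our basic gadget does this in two steps.

1. A *stretcher* makes the burst larger by any desired factor, at the price of making it much slower.
2. The slow burst fills the amplifier. The end of the burst is then the disturbance that gets amplified, and it releases a new fast burst.

The second step recovers any amount of speed while losing only a fixed fraction of the size. Hence the gadget can at least double a burst without slowing it down.

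Finally we join many gadgets into a ring, around which a burst circulates and grows. We show that this motion is robust enough to survive in the Markov chain.

## III. The Amplifier

In Sections III–VI we assume that $\mathcal F$ is not consistent. Every session is given a *nominal rate* $x_i$, so every server $l$ has a share vector $z^l$, which we extend by zeros outside $S(l)$. Define the projection
$$P_l\,y=y-z^l\sum_{i\in S(l)}y_i .$$
A server used by a single session is *private*. Its projection sets one coordinate to zero.

Fix one label and one *base* discipline in $\mathcal F$. A session is *plain* if it has this label and rate $1$. Unless we say otherwise, sessions are plain and servers use the base discipline.

**Lemma 5.** *There are a set $\mathcal A$ of $n$ sessions, not necessarily plain, a session $j\in\mathcal A$ and a number $q>1$ with the following property. For every positive $y^0\in\mathbb R^{\mathcal A}$ and every $\Lambda_0$, there are servers $1,\dots,L$ over $\mathcal F$, each used by a subset of $\mathcal A$, and a session $o\in\mathcal A$, such that the quantities*
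$$y^l=P_ly^{l-1},\qquad h_l=\sum_{i\in S(l)}y_i^{l-1},\qquad \Lambda=y^L_o$$
*satisfy*
$$\Lambda\ge\Lambda_0,\qquad |h_l|\le n^2\Lambda\,q^{\,l-L}\quad(1\le l\le L). \tag{6}$$
*The first $n-1$ servers are private servers of the sessions other than $j$.*

*Proof.* **Step 1: a server with the wrong shares.** Let a session $i$ of rate $x$ share a base server with one plain session. Let $\phi_i(x)$ be the ratio of its share to that of the plain session. This function is continuous and depends only on the label of $i$.

Suppose that at every possible server over $\mathcal F$, the shares are proportional to the numbers $\phi_i(x_i)$. If two sessions with the same label share a server, the faster one has the larger share, by (A1), (A2) and (A4). So $\phi_i$ is strictly increasing. Define $U_i$ by $U_i'=1/\phi_i$. Any positive $Q$ is proportional to the share vector for the rates $f(Q)$, and hence $Q_iU_i'(f_i(Q))$ does not depend on $i$. Thus every member of $\mathcal F$ is given by (4) with these utilities, and $\mathcal F$ is consistent.

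This contradiction shows that some server over $\mathcal F$, with sessions $1,\dots,k$ and shares $z$, has
$$\chi:=\frac{z_1\,\phi_2(x_2)}{z_2\,\phi_1(x_1)}\ne1 .$$

**Step 2: an expanding product.** Choose positive integers $a,b$ with $a/b$ strictly between $1$ and $\chi$. Let $\mathcal A$ consist of $1,\dots,k$ and plain sessions $r,r',v_1,\dots,v_a,v'_1,\dots,v'_b$. Take the following servers, in this order:

- private servers for $3,\dots,k$;
- the server of Step 1;
- servers $\{1,r\}$ and $\{2,r'\}$;
- all servers $\{r,v_t\}$ and $\{r',v'_t\}$;
- one server shared by all the $v_t$ and $v_t'$.

There are $n=k+2+a+b$ sessions and $n$ servers. Let $A$ be the server–session incidence matrix, and let $Z$ be the matrix whose rows are the share vectors. Order the columns as $3,\dots,k,2,r,r',(v_t),(v_t'),1$.

In both matrices, the leading block of size $n-1$ is lower triangular with positive diagonal. So each determinant has the sign of the last row applied to $y$, where $y$ is the vector with $y_1=1$ that the other rows annihilate.

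For $A$ we get $y_{v_t}=1$ and $y_{v'_t}=-1$, so $\det A$ has the sign of $a-b$. For $Z$ we get $y_2=-z_1/z_2$, and then $y_{v_t}=\phi_1(x_1)$ and $y_{v_t'}=-\chi\,\phi_1(x_1)$. So $\det Z$ has the sign of $a-b\chi$. Therefore $\det A\,\det Z<0$.

Let $\Pi$ be the product of the $n$ projections, applied in the order listed. Expanding the product gives $\Pi=\mathrm{Id}-Z^{\mathsf T}G^{-1}A$, where $G$ is the lower triangular part of $AZ^{\mathsf T}$. The diagonal entries of $G$ equal $1$. Hence $\det(\mathrm{Id}-\Pi)<0$, and $\Pi$ has a real eigenvalue $\lambda>1$.

**Step 3: where to stop.** For some $j$, the $j$-th column of $\Pi^t$ has an entry of size at least $\lambda^t/n$ for infinitely many $t$. Take private servers for all sessions other than $j$, followed by infinitely many copies of the list in Step 2. With $q=\lambda^{1/(2n)}$, the sequence $\|y^l\|_\infty/q^l$ is unbounded.

Let $m_l=\max_iy_i^l$. After server $l$, the coordinates in $S(l)$ sum to zero. Every negative coordinate was last changed at some server, so $\|y^l\|_\infty\le n\max_{l'\le l}m_{l'}$. Thus $m_l/q^l$ is unbounded too.

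Stop at a large $L$ at which $m_l/q^l$ sets a record, and let $o$ attain $m_L$. Then $m_l\le\Lambda q^{l-L}$ for all $l\le L$, which gives (6). ∎

## IV. Basic Gadget

### A. Basic gadget: the collapsed model

Give each server a *slack* $\theta_l>0$. Its service rate will be
$$\mu_l=\sum_{i\in S(l)}x_i+\varepsilon\theta_l \tag{7}$$
for a small $\varepsilon$. We first work in a limiting model, in which time is measured in units of $1/\varepsilon$ and $Q_{il}=z_i^lp_l$ exactly. Section V-B justifies this model.

The *lag* of session $i$ at a point of its path is its total backlog upstream of that point. It is zero at the source and increases by $z_i^lp_l$ across server $l$. A falling lag means that the session is running above its nominal rate.

Let $V_l$ be the sum of the lags entering $l$, and put $u_l=p_l+V_l$. A *collapsed trajectory* is a Lipschitz path $p(t)\ge0$ such that, for every $l$, the function $u_l(t)+\theta_lt$ is nondecreasing, and is constant on intervals where $p_l>0$. By Skorokhod's reflection formula, this is equivalent to
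$$u_l(t)=\max\Big\{u_l(0)-\theta_lt,\ \max_{t'\le t}\big[V_l(t')-\theta_l(t-t')\big]\Big\}. \tag{8}$$
We use the following consequences of (8).

- **(C1)** In an acyclic network, the initial state and the incoming lags determine the trajectory. Scaling backlogs, lags and time by a common factor preserves trajectories.
- **(C2)** A nonempty server has $\dot p_l=-\dot V_l-\theta_l$. An empty server stays empty while $\dot V_l\ge-\theta_l$.
- **(C3)** Let $V_l=V'+V''$. Suppose that $V'$ falls at rate at most $\theta'<\theta_l$, that $0\le V''\le\beta$, and that $V''=0$ after time $\beta$. If $p_l(0)\le\beta$, then $p_l\le2\beta$ always, and $p_l=0$ after time $O(\beta)$.

In this model we call a private server a *shaper*. Its outgoing lag is $u_l$. This lag never falls faster than the slack. While the shaper is nonempty, the lag falls at exactly that rate, whatever the input does.

A lag is a *pulse* of height $b$ and speed $r$ at time $t_0$ if it is nondecreasing up to $t_0$ and equals $(b-r(t-t_0))^+$ afterwards. It is a *burst* of height $b$ at time $t_0$ if it is nondecreasing up to $t_0$, then falls from $b$ to $0$ at rate at least $2$, and stays at $0$.

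- **(C4)** Suppose the lag entering an initially empty shaper of slack $r$ is nondecreasing, then falls to $0$ at a rate exceeding $r$, and stays there. Then the outgoing lag is a pulse of speed $r$ with the same height and time. The shaper is nonempty on the open interval during which this pulse falls.

The next claim provides the stretcher.

**Claim 6.** *Suppose a plain session $M$ has a given lag that is zero outside an interval $(0,\tau)$ and is not identically zero. By passing $M$ through a finite acyclic network of initially empty servers, we can make its maximal lag as large as we wish. This network empties in finite time.*

*Proof.* Let $v$ be the lag and $b$ its maximum. It suffices to raise the maximum to $1.2\,b$, since we can repeat the construction.

Fix a small $\theta$. Send $M$ through a server of slack $\theta$, a shaper of slack $\theta^2$, and another server of slack $\theta^2$. A new helper session uses the first and third of these. Put $\tau'=\tau+b/\theta$, so that $\theta^2\tau'\to0$ as $\theta\to0$.

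At the first server $u\le b$, $u(\tau)=b-o(1)$ and $u(\tau')=0$. Session $M$ leaves this server with lag $(u+v)/2$, whose maximum is $b$ and is attained before $\tau$. So $M$ leaves the shaper with lag $b-o(1)$ throughout $[\tau,\tau']$.

The helper leaves the first server with lag $(u-v)/2$, which falls by $b/2-o(1)$ over $[\tau,\tau']$. So at time $\tau'$ the third server holds at least $b/2-o(1)$. Session $M$ then leaves it with lag at least $5b/4-o(1)$. The network empties by (C3). ∎

### B. Basic gadget: construction

The gadget has an input session $I$, an output session $I'$, internal sessions $J$, $M$ and $F$, and a copy of the set $\mathcal A$ from Lemma 5. Table I lists the servers. Each session visits its servers in the order of the table. Only $I$ comes from outside the gadget, and only $I'$ continues beyond it.

**Table I. The basic gadget.**

| Server | Sessions | Slack |
|---|---|---|
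| $\mathsf E$ | $I$ | $1$ |
| $\mathsf R$ | $I,J$ | $1/2$ |
| $\mathsf E'$ | $J$ | $1/8$ |
| $\mathsf R'$ | $J,M$ | $1/16$ |
| stretcher | $M$ and helpers | from Claim 6 |
| holder | $M$ | $\eta$ |
| timer | $J$ | $4\eta$ |
| mask | $J,M$ | $\eta$ |
| $\mathsf E''$ | $M$ | $\eta/4$ |
| $\mathsf D$ | $M$, $F$ and all of $\mathcal A$ | $\eta/8$ |
| feed shapers | one for each $i\in\mathcal A\cup\{F\}$ | $r\zeta_i$ |
| amplifier servers $1,\dots,L$ | subsets of $\mathcal A$ | $\theta_l$ |
| guard | $o$ | $e$ |
| gate $\mathsf H$ | $o,F,I'$ | $e+r\zeta_F-g$ |

We choose the parameters in the following order.

1. Let $\zeta$ be the share vector of $\mathsf D$. Let $\zeta_*$ be the smallest share of $I'$ at $\mathsf H$ over all possible choices of $o\in\mathcal A$. Put
$$\alpha=\tfrac12(1-1/q)\min_i\zeta_i,\qquad K=8n^2/(\alpha\zeta_*).$$
2. Consider the triangular lag that starts at time $0$, has slopes $\pm1/32$ and has height $1/16$. Choose a stretcher that raises its maximum to at least $K+1$. Let $K'$ be a time after which the triangle is over and the stretcher is empty.
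3. Choose $\eta<1/128$ with $1/(16\eta)>K'$, and put $r=\eta/16$.
4. Take the amplifier from Lemma 5, with $y^0=(\zeta_i)_{i\in\mathcal A}$ and $\Lambda_0=2/(r\zeta_*)$.
5. Put
$$g_l=\alpha rq^{\,l-L},\quad e_{il}=r\zeta_i-\sum_{k=1}^{l}z_i^kg_k,\quad \theta_l=\sum_{i\in S(l)}e_{il},\quad e=e_{oL},\quad g=\frac{\alpha r}{2n^2}.$$

Since $\sum_lg_l\le\frac r2\min_i\zeta_i$, all the $e_{il}$ are positive. Also $g<r\zeta_F$, so the slack of the gate exceeds $e$. The important point is that $K$ does not depend on $\eta$ or $\Lambda$.

The amplifier servers and the guard form the *amplifier block*. All other servers are *control servers*. The lag leaving the guard falls at rate at most $e$, so (C2) gives:

$(*)$ *An empty gate stays empty while the lag of $F$ is nondecreasing, whatever happens in the amplifier block.*

### C. Basic gadget: a single burst

**Lemma 7.** *There are constants $\gamma\ge2$ and $K_1$ with the following property. Suppose that the control servers are initially empty, that $I$ arrives with a burst of height $b$ at time $t_0$, and that the amplifier block is empty at time $t_1=t_0+b$.*

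*Then $I'$ leaves with a burst of height $\gamma b$ at a time $t_4$, where $t_4-t_0$ is a constant multiple of $b$. From $t_4$ on, all control servers other than $\mathsf H$ are empty. From $t_1$ on, the amplifier block holds at most $K_1b$.*

*Proof.* There are four phases.

**Phase 1.** Session $I$ leaves $\mathsf E$ with a pulse of speed $1$. So $\mathsf R$ fills at rate $1/2$ until $t_1$, and then drains at rate $1/2$. By (C4), session $J$ leaves $\mathsf E'$ with a pulse of height $b/4$ and speed $1/8$ at time $t_1$. The later control servers are empty until $t_1$, by (C2) and $(*)$.

**Phase 2.** Server $\mathsf R'$ now fills and drains at rate $1/16$. Thus $M$ enters the stretcher with the triangular lag of step 2, scaled by $b$. Its lag after the stretcher reaches $(K+1)b$ and is zero from time $t_1+K'b$ on.

The lag of $J$ after $\mathsf R'$ falls at rate at least $1/32$. So $J$ leaves the timer with a pulse of speed $4\eta$, which ends at $t_2=t_1+b/(16\eta)$.

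Let $v_M$ and $v_J$ be the lags entering the mask, and let $u$ be the quantity (8) for the mask. Session $M$ leaves the mask with lag
$$\bar v=\tfrac12\,(v_M-v_J+u). \tag{9}$$
Both $v_M$ and $u$ fall at rate at most $\eta$. Hence $\bar v$ is increasing whenever the timer is nonempty.

At time $t_2$ we have $v_M\ge(K+1)b-b/16\ge Kb$, so the holder is nonempty. Just before $t_2$ the sum $v_M+v_J$ falls at rate $5\eta$, so the mask is nonempty too. After $t_2$ we have $v_J=0$, and each of $v_M$ and $u$ falls at rate $\eta$ until it vanishes. So $\bar v$ falls to zero at rate at least $\eta/2$. Therefore $M$ leaves $\mathsf E''$ with a pulse of height at least $Kb$ and speed $\eta/4$ at time $t_2$.

**Phase 3.** Server $\mathsf D$ fills at rate $\eta/8$ until this pulse ends, at time $t_3$. It then holds some amount $B\ge Kb/2$, and it drains at rate $\eta/8=2r$. By (8), the lags leaving the feed shapers are $\zeta_i\psi(t)$, where
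$$\psi(t)=\max_{t'\le t}\,[\,p_{\mathsf D}(t')-r(t-t')\,]. \tag{10}$$
So $\psi$ is a pulse of height $B$ and speed $r$ at time $t_3$. It ends at $t_4=t_3+B/r$. The amplifier block and the gate stay empty from $t_1$ to $t_3$.

**Phase 4.** For $t\ge t_3$ put $\omega(t)=\psi(t)-B+r(t-t_3)$. This function is nondecreasing and vanishes up to $t_4$. Let $\omega^*=\alpha B/(n^2\Lambda)$. We claim that while $\omega<\omega^*$,
$$p_l=g_l\,(t-t_3)-h_l\,\omega, \tag{11}$$
and the lag of $i\in\mathcal A$ after the first $l$ amplifier servers is
$$\zeta_iB-e_{il}\,(t-t_3)+y_i^l\,\omega. \tag{12}$$

Formula (12) holds for $l=0$. If it holds for $l-1$, then
$$V_l=\text{const}-(\theta_l+g_l)(t-t_3)+h_l\,\omega .$$
So (11) solves (8), provided that its right side is nonnegative. This is clear up to $t_4$. After $t_4$, the right side is at least $q^{l-L}(\alpha B-n^2\Lambda\omega)>0$ by (6). Adding $z_i^lp_l$ to the lag gives (12) for $l$, which proves the claim.

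By (12), the lag entering the guard falls at rate at most $e$, so the guard stays empty while $\omega<\omega^*$. During that time, and until the gate empties,
$$p_{\mathsf H}=g\,(t-t_3)-(\Lambda+\zeta_F)\,\omega .$$
In particular $p_{\mathsf H}(t_4)=\alpha B/(2n^2)$. Since $\psi\ge0$, we have $\omega\ge r(t-t_4)$ after $t_4$. Together with $g<r\zeta_F$, this gives
$$p_{\mathsf H}(t)\le p_{\mathsf H}(t_4)-\Lambda r\,(t-t_4). \tag{13}$$

In the present setting $\omega=r(t-t_4)$ exactly. So the gate drains at a constant rate of at least $\Lambda r$, and it is empty by the time $\omega=\omega^*/2$. It then stays empty by $(*)$.

The lag of $I'$ therefore rises to at least $\zeta_*\alpha Kb/(4n^2)=2b$, and falls to zero at rate at least $\zeta_*\Lambda r\ge2$. By (C1), its height and the time $t_4-t_0$ are proportional to $b$.

When a pulse has ended, all servers upstream of it on its session's path are empty. This gives the statement about the control servers. The bound $K_1b$ follows by applying (C3) along the amplifier block. ∎

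## V. Full Construction

### A. Full construction: the ring

Take gadgets $0,\dots,m-1$, and identify the output session of each with the input session of the next, cyclically. For $m\ge2$ all paths are simple.

By (C3), there is a constant $K_2$ with the following property. If the initial backlog and incoming lags of an amplifier block are at most $\beta$, and these lags vanish after time $\beta$, then the block is empty after time $K_2\beta$. Fix $m\ge2$ with $\gamma^m\ge8K_1K_2$.

Let $\mathcal K(\delta,\rho)$ be the set of states in which:

- in gadget $0$, $|p_{\mathsf E}-\frac12|\le\delta$ and $|p_{\mathsf R}-\frac14|\le\delta$;
- every other control server holds at most $\delta$;
- the amplifier block of gadget $k$ holds at most $\rho K_1\gamma^{k-m}$, for each $k$.

**Lemma 8.** *There are $\delta,T,c_0>0$ such that every collapsed trajectory starting in $\mathcal K(\delta,2)$ satisfies $p(t^*)\in\sigma\,\mathcal K(0,1)$ for some $t^*\in[1,T]$ and $\sigma\in[2,2\gamma^m]$. Moreover, $|p|\ge c_0$ on $[0,t^*]$.*

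*Proof.* **Small backlogs disappear.** While the shaper $\mathsf E$ of gadget $0$ is nonempty, the following server $\mathsf R$ fills at rate $1/2$. So the lag with which $J$ leaves it is increasing.

Apply (C3) to the remaining control servers, in their order around the ring. For $V'$ take this increasing lag where it contributes, the lag leaving the guard at a gate, and zero elsewhere. We find that these servers hold $O(\delta)$ and are empty after time $O(\delta)$. Meanwhile $\mathsf E$ holds $\frac12-t+O(\delta)$.

So for small $\delta$, the shaper $\mathsf E$ empties at a time $\frac12+O(\delta)$. At that moment the only nonempty control server is $\mathsf R$, and it holds $b/2$ with $b=1+O(\delta)$. This is the state of the control servers at time $t_1$ in Lemma 7.

**The intended trajectory.** Continue by applying Lemma 7 to gadgets $0,\dots,m-1$ in turn. By $(*)$, the amplifier blocks of the other gadgets do not interfere.

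We check the hypothesis on the amplifier blocks. For small $\delta$, block $k$ is empty by time $2K_1K_2\gamma^{k-m}\le\gamma^k/4$. This precedes the time $t_1$ of gadget $k$, as required.

The burst returns to gadget $0$ with height $\sigma=\gamma^mb$. Let $t^*$ be $\sigma/2$ time units after its peak. At $t^*$ the servers $\mathsf E$ and $\mathsf R$ hold $\sigma/2$ and $\sigma/4$, and the other control servers are empty. Block $k$ holds at most $K_1\gamma^kb=\sigma K_1\gamma^{k-m}$. So $p(t^*)\in\sigma\,\mathcal K(0,1)$.

From the first time $t_1$ until $t^*$, the control backlogs follow one fixed continuous path, scaled by $b$, which never vanishes. This gives $T$ and $c_0$.

**There is no other trajectory.** Since the ring has feedback, this needs proof. Suppose that a trajectory agrees with the intended one up to time $t<t^*$. We show that it agrees slightly longer.

Cutting the ring just after $\mathsf E$, $\mathsf E'$, $\mathsf E''$ or the feed shapers of any gadget leaves an acyclic network. By (C1), it suffices to find one such cut at which the lags agree slightly longer. Let $t_0,\dots,t_4$ refer to the gadget that the burst is crossing.

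- For $t$ in $(t_0,t_1)$, $(t_2,t_3)$ or $(t_3,t_4)$, use the cut after $\mathsf E$, $\mathsf E''$ or the feed shapers, respectively. These shapers are nonempty, so their outputs are determined.
- For $t\in(t_1,t_2)$ the timer is nonempty, so (9) is increasing. Then $\mathsf E''$ and $\mathsf D$ stay empty, and the lags after the feed shapers stay zero.

Four instants remain. Suppose a shaper of slack $\theta$ is empty at time $t$, and its incoming lag satisfies $v(t')\le v(t)-\theta(t'-t)$ just after $t$. Then by (8) its outgoing lag is exactly $v(t)-\theta(t'-t)$. This observation applies at each of the four instants.

- At $t_1$ the server $\mathsf R$ is nonempty, so $p_{\mathsf R}+V_{\mathsf R}$ falls at rate $1/2$. Since $V_{\mathsf R}\ge0=V_{\mathsf R}(t_1)$, we get $p_{\mathsf R}(t')\le p_{\mathsf R}(t_1)-(t'-t_1)/2$. Apply the observation to $\mathsf E'$.
- At $t_2$ the holder and the mask are nonempty, and $v_J\ge0=v_J(t_2)$. So (9) gives $\bar v(t')\le\bar v(t_2)-\eta(t'-t_2)$. Apply the observation to $\mathsf E''$.
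- At $t_3$ argue as at $t_1$, using $\mathsf D$ and the feed shapers.
- At $t_4$ note that (10) holds whatever $p_{\mathsf D}$ does next. The derivation of (13) used only that $\psi$ is continuous, is nonnegative and falls at rate at most $r$. So (13) holds just after $t_4$. Apply the observation to the shaper $\mathsf E$ of the next gadget. ∎

### B. Full construction: the fluid network

We return to the true dynamics (2), with constant injection rates $x_i$ and service rates (7). These rates are strictly feasible. We need a form of state space collapse, in the sense of [12], which we prove directly.

Let $\xi_l=\xi(Q_l/p_l)$ as in Lemma 3, with $\xi_l=0$ at an empty server. Put
$$\Delta_l=p_l\,\xi_l=\max_iQ_{il}/z_i^l-p_l,\qquad \Delta=\sum_l\Delta_l .$$
Then $|Q_l-p_lz^l|\le2\Delta_l$.

**Claim 9.** *There is a constant $C_1$ such that, for all small $\varepsilon$, every fluid trajectory of the ring and all $t<t'$ satisfy*
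$$\Delta(t')+\int_t^{t'}\Big(\sum_l\xi_l+\sum_{i,l}|d_{il}-x_i|\Big)\le C_1\big(\Delta(t)+\varepsilon(t'-t)\big). \tag{14}$$

*Proof.* By (5), almost everywhere
$$\dot\Delta_l\le C\big(|a_l-x|+\varepsilon\big)-c\,\xi_l,\qquad |d_l-x|\le|a_l-x|+C(\xi_l+\varepsilon),$$
where the vectors are restricted to $S(l)$. So the bound for server $l$ follows from the corresponding bound on $\int|a_l-x|$. It therefore suffices to bound the deviation of the rate leaving one copy of $\mathsf E'$. We can then proceed around the ring.

Consider the preceding server $\mathsf R$. There $a_J=1$, and $a_I\le1+\varepsilon$ because $I$ has just left $\mathsf E$. If $Q_I\le Q_J$, then $d_J\ge1$ almost everywhere. If $Q_I>Q_J$, then $d_I>d_J$ and $d_I+d_J\ge2$. In both cases
$$\frac{d}{dt}(Q_I-Q_J)^+\le\varepsilon-2(1-d_J)^+ .$$
Since $(Q_I-Q_J)^+\le\Delta$, this bounds $\int(1-d_J)^+$ as required. The rate leaving $\mathsf E'$ is at most $1+\varepsilon/8$, and it equals either that value or $d_J$. So it differs from $1$ by at most $(1-d_J)^++\varepsilon$. ∎

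Define the compact sets
$$\mathcal N=\{Q:\ p\in\mathcal K(\delta,2),\ \Delta\le\sqrt\varepsilon\},\qquad \mathcal N_0=\{Q:\ p\in\mathcal K(\tfrac\delta2,\tfrac32),\ \Delta\le\tfrac12\sqrt\varepsilon\}.$$

**Lemma 10.** *For small enough $\varepsilon$, every fluid trajectory starting in $\mathcal N$ enters $\sigma\mathcal N_0$ by time $T/\varepsilon$, for some $\sigma\in[2,2\gamma^m]$. Until then $|Q|\ge c_0/2$.*

*Proof.* By (14), on $[0,T/\varepsilon]$ we have $|Q|\le C_2$, with $C_2$ independent of $\varepsilon$. Hence $\Delta\le C_2\sum_l\xi_l$.

Put $\tau=2C_1^2C_2$. By (14), each interval $[t,t+\tau]$ in this range contains a time at which $\Delta\le C_1C_2(\Delta(t)/\tau+\varepsilon)$. Applying (14) from that time gives
$$\Delta(t+\tau)\le\tfrac12\Delta(t)+O(\varepsilon).$$
So $\Delta=O(\sqrt\varepsilon)$ on $[0,T/\varepsilon]$, and $\Delta=O(\varepsilon)$ on $[1/\varepsilon,T/\varepsilon]$.

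Suppose the lemma fails for a sequence of trajectories with $\varepsilon\to0$. By (14), the paths $t\mapsto p(t/\varepsilon)$ move by at most $C(\sqrt\varepsilon+|t'-t|)$ between times $t$ and $t'$. So a subsequence converges uniformly on $[0,T]$ to a Lipschitz path.

In the fluid network, the amount of fluid that has yet to leave server $l$ has derivative $-\varepsilon\theta_l+(\mu_l-\sum_id_{il})$. The second term is nonnegative and vanishes when $p_l>0$. Since $\Delta\to0$, this amount converges to $u_l$. So the limit is a collapsed trajectory starting in $\mathcal K(\delta,2)$.

Take $t^*$ and $\sigma$ from Lemma 8. Far along the subsequence, $Q(t^*/\varepsilon)\in\sigma\mathcal N_0$ and $|Q|\ge c_0/2$ until then. This is a contradiction. ∎

### C. Full construction: proof of Theorem 1(a)

Fix $\varepsilon$ as in Lemma 10. The set $\mathcal N$ contains all nonnegative states within some fixed distance of $\mathcal N_0$. Suppose that $X(0)\in N\mathcal N$ with $N$ large. By Fact 4(a) and Lemma 10, with probability at least $1-C/N$ the chain enters $N'\mathcal N$, for some $N'\ge2N$, before it hits $0$.

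Now iterate, using the strong Markov property. The probability of ever hitting $0$ is at most $\sum_{k\ge0}C/(2^kN)$. For large $N$ this is less than $1$, and $N\mathcal N$ contains integer states. The chain is irreducible, so it is transient. ∎

## VI. Oscillations with Window Flow Control

We now prove Theorem 1(b). Three amplifiers and three sources will form a negative feedback loop, as in Goodwin's oscillator [15].

Take three copies of the amplifier of Lemma 5, with $y^0=(1,\dots,1)$, indexed by $k\in\mathbb Z_3$. Copy $k$ has distinguished sessions $j_k$ and $o_k$. Add plain sessions $v_k$ and $v'_k$.

A *handover* $i\to i'$ is a private server for $i'$ followed by a server shared by $i$ and $i'$. It sets $y_{i'}$ to a negative multiple of $y_i$. After the amplifiers we place, in this order:

- the three handovers $o_k\to v_k$;
- the three handovers $v_k\to v_k'$;
- the three handovers $v_k'\to j_{k+1}$;
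- a private server for every session other than the $j_k$.

Sessions visit their servers in this order, so the network is acyclic. The product of all the projections sends $y$ to the vector with entries $-\Gamma y_{j_k}$ at $j_{k+1}$ and zeros elsewhere. Here $\Gamma\ge c\Lambda$, so we may assume that $\Gamma>2$.

Set $\mu_l=\sum_{i\in S(l)}x_i$ and $W_i=\sum_lz_i^l+x_i/\kappa_i$. Then $Q_l=z^l$ is an equilibrium. Near it, write $Q_{il}=z_i^l+y_{il^-}-y_{il}$, where $l^-$ is the preceding server on the path of $i$, or the source $0$. Consider the smooth system
$$\dot y_{il}=f_i(Q_l)-x_i,\qquad \dot y_{i0}=-\kappa_i\,(y_{i0}-y_{i,\mathrm{last}}) \tag{15}$$
on the invariant subspace where $\sum_{i\in S(l)}y_{il}=0$ for every $l$. Each small solution gives a trajectory of (2) and (3), with injection rates $x_i+\dot y_{i0}$.

Let $G_l$ be the Jacobian of $f$ at $z^l$. It has negative off-diagonal entries and zero column sums, and $G_lz^l=0$ by (A2). By the Perron–Frobenius theorem, its eigenvalues on the sum-zero subspace have positive real parts.

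So in the linearization of (15), server $l$ acts on a mode $e^{\lambda t}$ by the matrix $(\lambda+G_l)^{-1}G_l$, with the inverse taken on that subspace. This matrix is analytic and bounded for $\operatorname{Re}\lambda>-c$. It equals $P_l$ at $\lambda=0$, and it vanishes for a private server. The product of all these maps thus has the form found above, with $\Gamma$ replaced by a bounded analytic function $\Gamma(\lambda)$ satisfying $\Gamma(0)=\Gamma$.

Let $j_0$ have gain $a\kappa$, let all other sessions have gain $\kappa$, and write $\lambda=\kappa\nu$. Apart from $\lambda=-\kappa$, the eigenvalues with $\operatorname{Re}\lambda>-c$ are given, with multiplicity, by
$$(\nu+a)(\nu+1)^2+a\,\Gamma(\kappa\nu)^3=0. \tag{16}$$

At $\kappa=0$ this is a cubic. By the Routh–Hurwitz criterion, it has a pair of imaginary roots exactly when $2(1+a)^2/a=\Gamma^3$. On $(0,1)$ the left side decreases from $\infty$ to $8$, with nonzero derivative. So at some $a\in(0,1)$ a simple pair of nonzero roots crosses the imaginary axis transversally, while the third root is negative.

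The roots of (16) with $\operatorname{Re}\nu\ge0$ are bounded uniformly in $\kappa$. By Rouché's theorem and the implicit function theorem, the crossing persists for small $\kappa>0$, and all other eigenvalues have negative real parts.

The Hopf bifurcation theorem [16] states that a simple transversal crossing, with no other imaginary eigenvalues, produces small nonconstant periodic solutions for suitable parameter values near the crossing. These solutions are tangent to the critical eigenspace. A critical eigenvector has some $y_{i0}\neq0$, because the source coordinates determine all the others. So the injection rates are not constant. ∎

## VII. Utility-based Disciplines

We now prove parts (c) and (d) of Theorem 1. Put $\phi_i=1/U_i'$. By (4) and (A3), $\phi_i$ extends continuously with $\phi_i(0)=0$, and every nonzero $Q_l$ satisfies
$$Q_{il}=\pi_l\,\phi_i(f_i(Q_l))\quad\text{for all } i\in S(l),\ \text{ for some }\pi_l>0. \tag{17}$$
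The utilities may be unbounded near $0$, so we first bound the rates from below.

**Claim 11.** *With constant or window sources, all rates are bounded away from $0$ almost everywhere on each compact interval of times after $\max_i\tau_i$. So are the ratios $Q_{il}/p_l$ at nonempty servers.*

*Proof.* We use induction along the path of session $i$. Suppose that $a_{il}\ge a>0$ on $[t_0,t_1]$. At an empty server $d_{il}=a_{il}$. At a nonempty server, $s=Q_{il}/p_l$ satisfies
$$p_l\,\dot s=a_{il}-f_i(Q_l)-s\,\dot p_l .$$
By (A3), the right side is at least $a/2$ whenever $s$ is below some $s_0>0$.

In a busy period that contains $t_0$, this gives $s\ge\min\{s_0,\,c(t-t_0)\}$. In a busy period that starts from empty, $\int dt/p_l$ diverges at the start, so $s\ge s_0$ throughout. By (A3) again, $d_{il}$ is bounded below on compact subsets of $(t_0,t_1]$. ∎

Let $\Phi_i$ be an antiderivative of $U_i$, and put
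$$\mathcal B_i(a,d)=\Phi_i(a)-\Phi_i(d)-U_i(d)(a-d).$$
Since $U_i'$ is positive and decreasing, $\mathcal B_i(a,d)\ge c(a-d)^2$ for bounded positive rates.

Let $\Psi_l(Q_l)$ be the optimal value in (4), with $\Psi_l(0)=0$. At a positive $Q_l$, its gradient has entries $U_i(f_i(Q_l))$. By Claim 11, $\Psi_l$ is locally Lipschitz along a trajectory after time $\max_i\tau_i$, and almost everywhere
$$\dot\Psi_l=\sum_iU_i(d_{il})(a_{il}-d_{il})=\sum_i\big[\Phi_i(a_{il})-\Phi_i(d_{il})-\mathcal B_i(a_{il},d_{il})\big]. \tag{18}$$
The terms $\Phi_i$ telescope along the path of $i$. This is where we use that all servers have the same utilities.

*Proof of Theorem 1(c).* Consider a fluid trajectory with constant injection rates. Let $y_i$ be the rate at which session $i$ leaves the network, and put
$$\mathcal L=\sum_l\Big[\Psi_l-\sum_iU_i(x_i)\,Q_{il}\Big].$$
By strict feasibility, each server can give every one of its sessions a rate larger than $x_i$. Hence $c|Q|\le\mathcal L\le C|Q|$. By (18),
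$$\dot{\mathcal L}=-\sum_{i,l}\mathcal B_i(a_{il},d_{il})-\sum_i\mathcal B_i(y_i,x_i). \tag{19}$$
If $Q\ne0$, some server works at its full rate, so some $d_{il}$ exceeds $x_i$ by a fixed amount. Then $\dot{\mathcal L}\le-c$. So the network is empty from time $C|Q(0)|$ on, and Fact 4(b) applies. ∎

*Proof of Theorem 1(d).* Now let $y_i$ be the rate of acknowledgments, so that $\dot x_i=\kappa_i(y_i-x_i)$. For large $t$ put
$$\mathcal L=\sum_l\Psi_l+\sum_i\frac{\Phi_i(x_i)}{\kappa_i}+\sum\int_{t-\tau}^t\Phi_i(d(t'))\,dt' .$$
The last sum has one term for each propagation segment of each session $i$, including the return segment. In that term $\tau$ is the delay of the segment and $d$ is the rate entering it.

By (18), this function also satisfies (19). It is bounded below, because backlogs and rates are bounded and $\Phi_i$ is convex. So $a_{il}-d_{il}$ and $y_i-x_i$ are square integrable.

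Let $(Q(t_k),x(t_k))\to(\bar Q,\bar x)$ along some sequence $t_k\to\infty$. On windows of fixed length around $t_k$, the functions $Q$ and $x$ converge uniformly to these constants, and all rates of session $i$ converge to $\bar x_i$ in $L^2$. So $\bar x$ satisfies the capacity constraints.

If $\bar Q_l\ne0$, then $f_i(\bar Q_l)=\bar x_i$ for all $i\in S(l)$. In that case $l$ is saturated, and $\bar Q_{il}=\pi_l\phi_i(\bar x_i)$ by (17). If $\bar Q_l=0$, put $\pi_l=0$. Counting the unacknowledged fluid gives
$$W_i-(\tau_i+1/\kappa_i)\,\bar x_i=\phi_i(\bar x_i)\sum_{l:\,i\in S(l)}\pi_l .$$
Hence $\bar x_i$ lies in the range stated in the theorem, and $\mathcal U_i'(\bar x_i)=\sum_{l:\,i\in S(l)}\pi_l$. These are the optimality conditions for (1). Each $\mathcal U_i$ is strictly concave on its range, so the limit point $\bar x$ is unique. ∎

## VIII. Conclusions

For disciplines satisfying (A1)–(A4), three properties coincide: stability under all strictly feasible Poisson loads, convergence of the window flow control (3), and maximization of a common backlog-weighted utility. So the kind of oscillation found in [1], which comes from queues reshaping each other's traffic, does not need anything as strong as strict priority. Any departure from a common utility can be amplified. Conversely, a designer can rule out these oscillations by a purely local rule, and remains free to choose the utilities.

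Several questions are left open. Our transient network has loads close to $1$, and we do not know whether every inconsistent set of disciplines is unstable at arbitrarily low load. The network also grows as the inconsistency shrinks, so it would be useful to know how much inconsistency is tolerable when paths are short. Finally, we would like to extend the dichotomy to disciplines that are not smooth or that depend on arrival order, so that it covers GPS and FIFO.
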